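# The Precision Limit of Gradient Descent on Quadratics with Stochastically Rounded Floating-point Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to save training memory is to keep the weights only in a short floating-point format, compute each update in full precision, and write it back with stochastic rounding. Zhang, Yang and Yuen used this procedure for embedding tables and bounded its error under one learning rate schedule. We ask how much any other schedule could gain. We answer this up to constant factors for ill-conditioned quadratics, assuming exact gradients, an unbounded exponent range, and nonnegative learning rates fixed in advance.

Let the format have $p$ fraction bits, let $\epsilon=2^{-p}$, and let the condition number be $\kappa\ge4\epsilon^{-4/3}\log(2/\epsilon)$. In the worst case over instances of all dimensions, and with any number of steps allowed, the smallest relative mean squared distance from the stored weights to the minimizer is $\Theta(\min\{1,\kappa\epsilon^{8/3}\})$. Learning rates in the usual stable range reach only $\Theta(\min\{1,\kappa\epsilon^2\})$. Long steps therefore lower the precision needed for a fixed small error from $\frac12\log_2\kappa+O(1)$ to $\frac38\log_2\kappa+O(1)$ bits, and no schedule does better.

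## 1 Introduction

Embedding tables often dominate the memory used to train recommendation models. Zhang, Yang and Yuen [2018] halve this cost by storing the tables in half precision with no master copy. They compute updates in full precision and round them stochastically, a rounding scheme popularized in deep learning by Gupta et al. [2015].

For $\mu$-strongly convex objectives with gradient bound $G$, their theorem has an error floor $\frac{\epsilon}{2}G\|w^*\|$ in objective value. Suppose $G$ is of order $L\|w^*\|$, where $L$ is the smoothness constant. The floor then corresponds to a relative squared distance of order $\kappa\epsilon$, where $\kappa=L/\mu$. On this reading, each doubling of $\kappa$ costs one bit of precision.

Related upper bounds were obtained by Li et al. [2017], Li and De Sa [2019] and Xia et al. [2022]. They do not say how much of the error is due to the format and how much to the learning rates. We keep the update procedure unchanged and optimize over all predetermined schedules. To isolate the effect of rounding, we use quadratic objectives and exact gradients, and we ignore overflow and underflow. Our contributions are the following.

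- We construct high-dimensional quadratics on which a step of size $\alpha/L$ adds relative variance at least of order $\epsilon^2\min\{\alpha,1\}+\epsilon^4\alpha^2$. The second term arises because floating-point spacing grows with the size of the weights.
- We deduce that, for $\kappa\ge4\epsilon^{-4/3}\log(2/\epsilon)$, no schedule of any length has worst-case relative squared error below order $\min\{1,\kappa\epsilon^{8/3}\}$.
- We give an explicit periodic schedule that attains this bound on every quadratic with that condition number, with no logarithmic loss and no extra state per weight. We also determine the optimal error under a cap on the learning rate.

The closest work on the lower bound side is by Kim and Park [2026]. They show that rounding noise sustains itself on a fixed-point grid when the Hessian has a random eigenbasis and the step size is a constant below $1/L$. Our Lemma 7 rests on the same mechanism, but covers arbitrary step sequences and a grid whose spacing varies.

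On the upper bound side, Chebyshev step sizes go back to Young [1953], and the ordering we use is due to Lebedev and Finogenov [1971]. Agarwal, Goel and Zhang [2021] bound its partial products and prove stability under perturbations of a given size. They also study Chebyshev steps that cover only part of the spectrum, as ours do. Here the perturbations grow with the iterates, which calls for additional damping steps and a finer estimate of the partial products. To our knowledge, neither direction of the $\kappa\epsilon^{8/3}$ bound was known.

Section 2 describes the setting, the schedule and the main theorem. Section 3 discusses open questions, and Appendix A contains the proofs. We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$, and we rescale so that $L=1$ and $\mu=1/\kappa$.

## 2 Learning Rate Schedules for Low-precision Weights

**The update procedure.** For an integer $p\ge1$ and $\epsilon=2^{-p}$, the representable numbers are
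$$\mathbb F=\{0\}\cup\{\pm2^e(1+j\epsilon): e\in\mathbb Z,\ j=0,\dots,2^p-1\}.$$
Stochastic rounding $Q(y)$ returns one of the two neighbors of $y$ in $\mathbb F$, with probabilities such that $\mathbb E\,Q(y)=y$. It uses fresh randomness for every coordinate and step. The objective is $F(w)=\frac12(w-w^*)^\top A(w-w^*)$, where $A$ is symmetric with spectrum in $[\mu,1]$.

> **Algorithm 1** (the update of Zhang et al., with exact gradients)
>
> **Require:** $w_0\in\mathbb F^d$ and learning rates $\alpha_1,\dots,\alpha_T\ge0$.
>
> For $t=1,\dots,T$, compute $y_t=w_{t-1}-\alpha_t\nabla F(w_{t-1})$ exactly and store $w_t=Q(y_t)$.
>
> **Return** $w_T$.

The *error* of a deterministic schedule $(\alpha_1,\dots,\alpha_T)$ is
$$\sup\ \frac{\mathbb E\|w_T-w^*\|^2}{\|w_0\|^2+\|w^*\|^2}.$$
The supremum is over all $d$, $A$, $w^*\in\mathbb R^d$ and $w_0\in\mathbb F^d$ with nonzero denominator. We measure the stored iterate because a full-precision running average would cancel the memory saving. For $M\in[1,\infty]$, let $\mathcal R(\kappa,\epsilon,M)$ be the infimum of the error over all $T\ge0$ and all schedules with $\alpha_t\le M$. Taking $T=0$ shows that $\mathcal R\le2$.

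### 2.1 The rounding cost of a step

This subsection gives intuition only. Suppose the weights have size about 1. Rounding keeps an error of size $\epsilon$ in the directions of high curvature, and each step with $\alpha\ge1$ adds variance of order $\epsilon^2$. A direction of curvature $\mu$ forgets this noise only after the learning rates have summed to about $\kappa$. With $\alpha\approx1$ this takes $\kappa$ roundings, so the error is $\kappa\epsilon^2$.

Longer steps need fewer roundings. A stable schedule with steps up to $\Lambda$ can have an average step of order $\sqrt\Lambda$, which lowers the error to $\kappa\epsilon^2/\sqrt\Lambda$.

However, a step of size $\Lambda$ magnifies the high-curvature error to $\Lambda\epsilon$. If this exceeds 1, the weights themselves grow, and the next rounding adds variance $(\Lambda\epsilon^2)^2$. About $\kappa/\Lambda$ such steps are remembered. The total $\kappa\epsilon^2/\sqrt\Lambda+\kappa\epsilon^4\Lambda$ is smallest at $\Lambda\approx\epsilon^{-4/3}$, where it is of order $\kappa\epsilon^{8/3}$.

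### 2.2 A damped Chebyshev schedule

For $l\ge0$ and $\theta\in(0,\pi/2]$, define a *block* of $2^l$ numbers, with *level* $l$ and *angle* $\theta$, by
$$\mathcal B(0,\theta)=(1/\sin^2\theta),\qquad \mathcal B(l,\theta)=\mathcal B(l-1,\tfrac\theta2)\ \text{ followed by }\ \mathcal B(l-1,\tfrac{\pi-\theta}2).$$
This is the Lebedev–Finogenov ordering. We shorten each step and follow it by a unit step.

> **Algorithm 2** (damped Chebyshev schedule)
>
> **Require:** $n=2^k\ge2$.
>
> Set $(\gamma_0,\dots,\gamma_{n-1})=\mathcal B(k,\pi/2)$ and $a=n^{-2}$.
>
> In round $i=0,1,2,\dots$, use $\alpha_{2i+1}=\big(a+(1-a)/\gamma_{i\bmod n}\big)^{-1}$ and $\alpha_{2i+2}=1$.
>
> Stop after a multiple of $n$ rounds.

All of these learning rates lie in $[1,n^2]$, and they depend only on the step counter.

### 2.3 Theoretical guarantee

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $p\ge1$, $M\in[1,\infty]$ and $\Lambda=\min\{M,\epsilon^{-4/3}\}$. If $\kappa\ge4\Lambda\log(2/\epsilon)$, then*
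$$c\min\Big\{1,\frac{\kappa\epsilon^2}{\sqrt\Lambda}\Big\}\le\mathcal R(\kappa,\epsilon,M)\le C\min\Big\{1,\frac{\kappa\epsilon^2}{\sqrt\Lambda}\Big\}.$$
*In particular, $\mathcal R(\kappa,\epsilon,\infty)=\Theta(\min\{1,\kappa\epsilon^{8/3}\})$ for $\kappa\ge4\epsilon^{-4/3}\log(2/\epsilon)$.*

Raising the cap helps until it reaches $\epsilon^{-4/3}$. Beyond that it gains at most a constant factor. Solving for $p$ gives the precision requirement.

**Corollary 2.** *Fix $\delta\in(0,c)$ and $M\in[1,\infty]$. For all sufficiently large $\kappa$, the least $p$ with $\mathcal R(\kappa,2^{-p},M)\le\delta$ is*
$$\tfrac38\log_2\frac\kappa\delta+O(1)\quad\text{if }M=\infty,\qquad\quad\tfrac12\log_2\frac{\kappa}{\delta\sqrt M}+O(1)\quad\text{if }M<\infty.$$

The lower bound also applies to any class of stochastic or non-quadratic problems that contains our instances. The upper bound is proved only for quadratics with exact gradients. We have not optimized the constants, so the theorem gives the scaling in $\kappa$ and $\epsilon$ rather than a numerical threshold for FP16.

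## 3 Conclusions and Future Work

On ill-conditioned quadratics with exact gradients, the best predetermined schedule for Algorithm 1 needs $3/8$ of a bit for each doubling of the condition number. Bounded learning rates need $1/2$.

The dimension of our hard instance depends on the schedule, and we do not know whether a fixed dimension suffices. We also leave open the sharp error for smaller $\kappa$, and the best exponent for non-quadratic objectives or noisy gradients. The lower bound does not cover adaptive learning rates. Nor does it cover methods that carry rounding errors forward in extra state, such as that of Nikdan et al. [2026].

## A Proofs

Throughout, $r_t=w_t-y_t$ is the rounding error, and
$$P_{j,t}(\lambda)=\prod_{j<i\le t}(1-\alpha_i\lambda),\qquad \|P\|=\max_{\mu\le\lambda\le1}|P(\lambda)|.$$

### A.1 Variance of One Rounding

The variance $V(y)$ of $Q(y)$ is the product of the distances from $y$ to its two neighbors. It is continuous in $y$. The neighbors are at most $\epsilon|y|$ apart, so
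$$|Q(y)-y|\le\epsilon|y|,\qquad V(y)\le\epsilon^2y^2/4.\tag{1}$$
Let $H$ be a power of two and $\Delta=\epsilon H$. Every element of $\mathbb F\cap[H,\infty)$ lies in $\Delta\mathbb Z$. If $y\ge H$ is not representable, its farther neighbor is at distance at least $\Delta/2$. Hence
$$V(y)\ge\tfrac\Delta2\operatorname{dist}(y,\Delta\mathbb Z)\qquad\text{for }y\ge H.\tag{2}$$

### A.2 Partial Products of the Chebyshev Blocks

The *polynomial* of a list of numbers $\gamma$ is $\prod_\gamma(1-\gamma\lambda)$. Number binary digits from 0, starting with the least significant. For integers $u\ge0$ and $0\le q<2^u$, let $\omega(q,u)=(2/3)^N$. Here $N$ counts the positions $b$ with $\lceil u/2\rceil\le b\le u-2$ such that digit $b+1$ of $q$ is 0 and digit $b$ is 1.

Part (a) of the next lemma is classical. The factor $\omega$ in part (b) is what avoids a logarithmic loss in Theorem 1.

**Lemma 3.** *Let $\lambda\in[0,1]$.*

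*(a) The polynomial of a block with angle at least $\pi/4$ is at most 1 in absolute value. The same holds for a proper suffix of any block.*

*(b) Let $\theta\ge\pi/4$ and $0\le q<2^u\le2^l$. The polynomial $\Pi$ of the first $q+1$ entries of $\mathcal B(l,\theta)$ satisfies*
$$|\Pi(\lambda)|\le\max\{1,4^{l+1}\lambda\}\qquad\text{and}\qquad|\Pi(\lambda)|\le4^{l+1}\omega(q,u)\max\{2^{-u},\lambda\}.$$

*Proof.* Write $\lambda=\sin^2\varphi$. The identity
$$\Big(1-\frac{x}{\sin^2(\theta/2)}\Big)\Big(1-\frac{x}{\cos^2(\theta/2)}\Big)=1-\frac{4x(1-x)}{\sin^2\theta}$$
shows by induction that $\mathcal B(l,\theta)$ has polynomial $1-\sin^2(2^l\varphi)/\sin^2\theta$. This lies in $[-1,1]$ when $\theta\ge\pi/4$. A proper suffix is a concatenation of second halves of blocks, and these have angle at least $\pi/4$. This proves (a).

For (b), define the *height* of $\mathcal B(l,\theta)$ as $h=4^l\pi^2/(4\theta^2)$. Then $h\ge4^l$ always, and $h\le4^{l+1}$ if $\theta\ge\pi/4$. The first half of the block has the same height $h$, and its polynomial is bounded by $\cot^2(\theta/2)$. The height $h'$ of the second half satisfies
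$$\cot^2(\theta/2)\,h'=\chi(\theta)h,\qquad \chi(\theta)=\Big(\frac{\theta\cot(\theta/2)}{\pi-\theta}\Big)^2.\tag{3}$$
With the increasing function $f(x)=x/\sin x$, we have $\sqrt{\chi(\theta)}=f(\theta/2)/f((\pi-\theta)/2)$. So $\chi$ is increasing. Also $\chi(\pi/2)=1$ and $\chi(\pi/4)=(1+\sqrt2)^2/9<2/3$.

We claim that every prefix of a block of height $h$ has polynomial bounded by $\max\{1,h\lambda\}$. For $l=0$ this follows from $\sin\theta\ge2\theta/\pi$. For a prefix of the first half it follows by induction.

Any other prefix consists of the first half and a prefix of the second half. The latter is bounded by $\max\{1,h'\lambda\}$. If $h'\lambda\le1$, apply the induction hypothesis to the first half. Otherwise bound the first half by $\cot^2(\theta/2)$ and use (3). This proves the claim and the first inequality.

For the second inequality, descend from $\mathcal B(l,\theta)$ to the sub-block of level $l'=\lceil u/2\rceil$ that contains entry $q$, counting entries from 0. Let its height be $h''\ge4^{l'}$. By the claim, its prefixes are bounded by $h''\max\{2^{-u},\lambda\}$.

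In the descent, a digit 0 of $q$ selects a first half and preserves the height. A digit 1 passes over a complete first half, to which we apply (3). Hence $|\Pi(\lambda)|\le h\max\{2^{-u},\lambda\}\prod\chi(\vartheta)$, where the product is over the angles $\vartheta$ at which a digit 1 is read. After a digit 0 the angle is at most $\pi/4$, so this product is at most $\omega(q,u)$. ∎

### A.3 Error of the Damped Chebyshev Schedule

**Lemma 4.** *Consider a periodic schedule with $\|P_{j,t}\|\to0$ as $t\to\infty$ for every $j\ge0$. Let $\phi_t\ge1$ be periodic weights. Suppose that $\epsilon^2\sum_{1\le j<t}\|P_{j,t}\|^2\phi_j$ is at most $\phi_t$ for all $t$, and at most $\delta$ when $t$ ends a period. Then, after sufficiently many full periods, the error is $\lesssim\delta+\epsilon^2$.*

*Proof.* Let $Y_t=\mathbb E\|y_t-w^*\|^2/(\|w_0\|^2+\|w^*\|^2)$. We have
$$y_t-w^*=P_{0,t}(A)(w_0-w^*)+\sum_{1\le j<t}P_{j,t}(A)r_j.$$
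The $r_j$ are martingale differences, so (1) gives
$$Y_t\le2\|P_{0,t}\|^2+\frac{\epsilon^2}2\sum_{1\le j<t}\|P_{j,t}\|^2(Y_j+1).$$
Let $\bar Y_t\ge Y_t$ solve this recursion with equality. It does not depend on the instance. By induction, $\bar Y_t/\phi_t\le1+4\sup_i\|P_{0,i}\|^2$.

Let $D=\limsup\bar Y_t/\phi_t$. Any fixed number of terms in the sum tends to zero, so $D\le(D+1)/2$, that is, $D\le1$. Along the ends of periods it follows that $\limsup\bar Y_t\le\delta$. The last rounding adds at most $\frac{\epsilon^2}2(\bar Y_t+1)$. ∎

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that, if $n^2\le\kappa$ and $C_1\epsilon^2(n^3+\kappa/n)\le1$, then Algorithm 2 has error $\lesssim\kappa\epsilon^2/n$ after sufficiently many periods.*

*Proof.* Let $\lambda'=(\lambda-a)_+/(1-a)$. For $\gamma\ge1$ and $\alpha=(a+(1-a)/\gamma)^{-1}$,
$$1-\alpha\lambda=\big(1-\alpha\min\{\lambda,a\}\big)(1-\gamma\lambda').\tag{4}$$
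This includes the unit steps, for which $\gamma=1$. The first factor lies in $[0,1]$. For $\gamma_0=1/\sin^2(\pi/2n)$ we have $\alpha\ge n^2/4$, so the first factor is at most $1-\frac14\min\{n^2\lambda,1\}$.

**Weights.** For $q\ge0$ put $\beta(q)=\sum_{u\ge0:\,2^u>q}2^{-u}\omega(q,u)^2$. The definition of $\omega(q,u)$ involves $\lfloor u/4\rfloor$ disjoint pairs of digits. So the average of $\omega(q,u)^2$ over $q<2^u$ is at most $(31/36)^{\lfloor u/4\rfloor}$. Therefore
$$\beta(q)\le\frac2{q+1},\qquad\sum_q\beta(q)\le30.\tag{5}$$
Give both steps of round $i$ the weight
$$\phi(i)=1+n^{-2}\sum_{l=0}^k8^l\beta(i\bmod2^l).$$
We claim that, if $u\le v\le k$ and $2^v$ divides $\tau$, then
$$\sum_{\tau-2^u\le i<\tau}\phi(i)\lesssim2^{u-v}n.\tag{6}$$
Fix $l$ and put $l'=\min\{l,v\}$. The average of $\beta(i\bmod2^l)$ over this interval is at most $30\cdot2^{-l'}$. If $u\ge l'$, this follows from the second part of (5). If $u<l'$, it follows from the first part, because $i\bmod2^l\ge2^{l'-1}$ on the interval. So the average of $\phi$ is at most $1+30n^{-2}\sum_l8^l(2^{-l}+2^{-v})\lesssim2^{-v}n$, which proves (6). In particular, the weights in one period sum to $O(n)$.

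Now fix a time $t$ in round $i'$. We bound $\sum_{j<t}\|P_{j,t}\|^2\phi_j$. A time $j$ in the same round contributes at most $\phi(i')$. If $j$ lies in round $i<i'$, then $P_{j,t}$ contains the Chebyshev steps of rounds $i+1,\dots,i'$ and at least $i'-i-1$ unit steps.

**Case 1: $(i,i']$ contains at most one multiple of $n$.** Let $v\le k$ be the largest integer such that $(i,i']$ contains a multiple $\tau$ of $2^v$. This multiple is unique. So $i\ge\tau-2^v$, and $q:=i'-\tau$ equals $i'\bmod2^v$.

Rounds $i+1,\dots,\tau-1$ form a proper suffix of a block. Rounds $\tau,\dots,i'$ form a prefix of a block of level $v$. That block is either a second half or the whole period, so its angle is at least $\pi/4$.

Let $u\le v$ be the least integer with $2^u\ge\max\{\tau-i,q+1\}$. Then
$$\lambda'(1-\lambda')^{i'-i-1}\le\frac1{i'-i}\le2^{1-u}.$$
By (4) and Lemma 3,
$$\|P_{j,t}\|\le8\cdot4^v\,2^{-u}\omega(q,u).$$
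Given $i'$ and $v$, the index $\tau$ is determined. Given also $u$, the index $i$ lies in $[\tau-2^u,\tau)$. By (6), these times contribute at most a constant multiple of
$$\sum_{v=0}^k\ \sum_{u:\,2^u>q}16^v4^{-u}\omega(q,u)^2\,2^{u-v}n=n\sum_{v=0}^k8^v\beta(i'\bmod2^v)\le n^3\phi(i').$$

**Case 2: $(i,i']$ contains $b\ge2$ multiples of $n$.** The rounds consist of a proper suffix of a period, some full periods, and a prefix. There are at least $n$ unit steps. By (4) and Lemma 3,
$$|P_{j,t}(\lambda)|\le\begin{cases}(1-n^2\mu/4)^b,&\mu\le\lambda\le a,\\ (3/4)^b\max\{1,4n^2\lambda'\}(1-\lambda')^n\le4n(3/4)^b,&\lambda>a.\end{cases}$$
For each $b$, the possible rounds $i$ lie in one period. So these times contribute $\lesssim n(\kappa/n^2+n^2)$.

Together, the cases give $\sum_{j<t}\|P_{j,t}\|^2\phi_j\le C_1(n^3+\kappa/n)\phi_t$. Case 2 also shows that $\|P_{j,t}\|\to0$ for each $j\ge1$, and hence for $j=0$.

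If $t$ ends a period, then $P_{j,t}$ consists of a proper suffix and $b\ge0$ full periods. Thus $\|P_{j,t}\|\le(1-n^2\mu/4)^b$, and the weighted sum is $\lesssim\kappa/n$. Lemma 4 completes the proof. ∎

### A.4 The Hard Instance and Its Scalar Limit

Fix a schedule $\alpha_1,\dots,\alpha_T$. Let $d$ be a power of two, and let $J$ be the Sylvester–Hadamard matrix divided by $\sqrt d$. It is symmetric, has entries $\pm d^{-1/2}$, and satisfies $J^2=I$. For a parameter $m\in[1,1+\epsilon/2]$, take
$$A=\tfrac{1+\mu}2I+\tfrac{1-\mu}2J,\qquad w^*=(m,\dots,m),\qquad w_0=Q(w^*).$$
The eigenvalues of $A$ are $1$ and $\mu$. Set $\alpha_0=0$, $y_0=w^*$ and $r_0=w_0-w^*$.

As $d\to\infty$, a typical coordinate follows a scalar process, in the spirit of state evolution [Bayati and Montanari, 2011]. We reuse the letters $y,r$ for it. Start from $s_{-1}=z_{-1}=0$, and for $t\ge0$ set
$$\begin{aligned}
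y_t&=m+(1-\alpha_t)s_{t-1}+(1-\alpha_t\mu)z_{t-1}, & r_t&=Q(y_t)-y_t,\\
s_t&=(1-\alpha_t)s_{t-1}+\tfrac12(r_t+\xi_t), & z_t&=(1-\alpha_t\mu)z_{t-1}+\tfrac12(r_t-\xi_t).
\end{aligned}\tag{7}$$
Here $N_t=\mathbb E\,r_t^2$, and $\xi_t\sim\mathcal N(0,N_t)$ is independent of $r_t$ and of all earlier variables. Unrolling (7) gives
$$s_t=\tfrac12\sum_{j\le t}P_{j,t}(1)(r_j+\xi_j),\qquad z_t=\tfrac12\sum_{j\le t}P_{j,t}(\mu)(r_j-\xi_j).\tag{8}$$
The variables $r_0,\xi_0,r_1,\xi_1,\dots$ are martingale differences. Hence $\mathbb E\,s_tz_t=0$, and
$$S_t:=\mathbb E\,s_t^2=\tfrac12\sum_{j\le t}P_{j,t}(1)^2N_j,\qquad Z_t:=\mathbb E\,z_t^2=\tfrac12\sum_{j\le t}P_{j,t}(\mu)^2N_j.\tag{9}$$

**Lemma 6.** *As $d\to\infty$, $d^{-1}\mathbb E\|w_T-w^*\|^2\to S_T+Z_T$. Each $N_t$ is continuous in $m$ and vanishes at $m=1$.*

*Proof.* The vectors $\frac12(I\pm J)(w_t-w^*)$ satisfy (7) coordinatewise, with $Jr_t$ in place of $\xi_t$. Call their coordinates $(s_{t,i},z_{t,i})$. We prove two statements by induction on $t$:

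- $d^{-1}\sum_i\mathbb E(s_{t,i}^4+z_{t,i}^4)$ is bounded in $d$.
- The empirical distribution of the pairs $(s_{t,i},z_{t,i})$ converges weakly, in probability, to the law of $(s_t,z_t)$.

Both are trivial for $t=-1$.

Condition on the history before rounding $t$. The $r_{t,j}$ are independent and centered, with $|r_{t,j}|\le|y_{t,j}|$ and variances $v_j=V(y_{t,j})$. The conditional fourth moment of $(Jr_t)_i$ is at most $4d^{-1}\sum_jy_{t,j}^4$, which gives the first statement. The induction hypothesis also gives, in probability,
$$d^{-1}\sum_jv_j\to N_t,\qquad d^{-1/2}\max_j|y_{t,j}|\to0,\qquad d^{-2}\sum_jv_j^2\to0.$$

For $i\ne i'$, delete the terms $j\in\{i,i'\}$ from $(Jr_t)_i$ and $(Jr_t)_{i'}$. This changes them by $o(1)$, uniformly in $i,i'$, and makes them independent of $(r_{t,i},r_{t,i'})$. The resulting pair is a sum of independent, uniformly small, centered vectors. Its variances are $N_t+o(1)$, and its covariance is $(J\operatorname{diag}(v)J)_{ii'}+o(1)$.

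The mean square of the entries of $J\operatorname{diag}(v)J$ is $d^{-2}\sum_jv_j^2\to0$. By Lindeberg's theorem, the pair is therefore asymptotically $\mathcal N(0,N_tI_2)$, uniformly outside a vanishing fraction of the pairs $(i,i')$.

It follows that, for bounded Lipschitz $f$, the conditional variance of $d^{-1}\sum_if(s_{t,i},z_{t,i})$ tends to zero. Its conditional mean is $d^{-1}\sum_i\bar f(s_{t-1,i},z_{t-1,i})+o(1)$, where $\bar f$ is the expectation of $f$ after one step of (7). The function $\bar f$ is bounded and continuous, because the law of $Q(y)-y$ is weakly continuous in $y$. This proves the second statement.

Bounded fourth moments turn weak convergence into convergence of second moments, which gives the limit. For the scalar process, the same continuity of one step shows inductively that the law of $(s_t,z_t)$ is weakly continuous in $m$, with uniformly bounded fourth moments. So $N_t=\mathbb E\,V(y_t)$ is continuous in $m$. At $m=1\in\mathbb F$, no rounding error ever occurs. ∎

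### A.5 Rounding Noise in Each Step

We first record a comparison with Gaussian variables. Let $X_1,\dots,X_l$ be martingale differences following a $\sigma$-field $\mathcal G$. Suppose some of them are Gaussian and independent of their past, with total variance $\sigma_0^2$. Then, for every $\mathcal G$-measurable $b$,
$$\mathbb E\big[\,|b+X_1+\dots+X_l|\ \big|\ \mathcal G\big]\ge\sqrt{2/\pi}\,\sigma_0.\tag{10}$$
To see this, let $\psi_i(x)=\mathbb E|x+\Gamma_i|$, where $\Gamma_i$ is a centered Gaussian whose variance is that of the Gaussian terms after the $i$-th term. Each $\psi_i$ is convex, so $\psi_i(b+X_1+\dots+X_i)$ is a submartingale. It starts at $\psi_0(b)\ge\psi_0(0)=\sqrt{2/\pi}\,\sigma_0$.

Applied to (8), this gives $\mathbb E|s_t|\ge\sqrt{S_t/\pi}$. Since $\mathbb E\,s_t=0$, the positive and negative parts of $s_t$ each have half this mean. The Cauchy–Schwarz inequality then gives, for either sign,
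$$\Pr\big(\pm s_t\ge\sqrt{S_t}/8\big)\ge\big(\tfrac1{2\sqrt\pi}-\tfrac18\big)^2\ge\tfrac1{50}.\tag{11}$$

Put $K=10^5$, $c_1=10^{-11}$, $\nu_*=(c_1\epsilon/100)^2$ and $Z_*=10^{-5}$. Define the cost of a step by
$$\ell(\alpha)=\epsilon^2\min\{\alpha,1\}+\epsilon^4\alpha^2.$$

**Lemma 7.** *Suppose that $\mu\le1/4$ and that $Z_t\le Z_*$ for all $t\le T$.*

*(a) If $t\le T$ and $\sum_{j\le t}N_j<\nu_*$, then $Z_t<Z_*$.*

*(b) If $t<T$ and $\sum_{j\le t}N_j\ge\nu_*$, then $N_{t+1}\gtrsim\ell(\alpha_{t+1})$.*

*Proof.* Let $\nu_t=\min\{\nu_*,\sum_{j\le t}N_j\}$ and $B_t=1+(\alpha_{t+1}-1)_+\sqrt{S_t}/8$. We prove by induction that
$$N_{t+1}\ge c_1\epsilon B_t\min\{\epsilon B_t,\ \alpha_{t+1}\sqrt{\nu_t}\}.\tag{12}$$
Assume that (12) holds for $N_1,\dots,N_t$.

**Step 1: Recent noise is carried forward almost unchanged.** Take $0<\nu\le\nu_t$. Let $j_0$ be the largest index with $\sum_{j_0\le j\le t}N_j\ge\nu$. Put $N'_j=N_j$ for $j_0<j\le t$, and choose $N'_{j_0}\in(0,N_{j_0}]$ so that $\sum_{j_0\le j\le t}N'_j=\nu$. We call this the *window of size $\nu$*. We claim that
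$$\Big(\sum_{j_0\le j\le t}N'_j\,(P_{j,t}(\lambda)-1)^2\Big)^{1/2}\le0.04\sqrt\nu\qquad\text{for }\lambda\in\{\mu,1\}.\tag{13}$$

Let $D_i$ be the left side with $i$ in place of $t$, and let $W_i=(\sum_{j_0\le j\le i}N'_j)^{1/2}$. For $j_0<i\le t$ we have $N_i\le\nu_*<c_1\epsilon^2$ and $W_{i-1}^2\le\nu_{i-1}$. So (12) gives
$$\alpha_iW_{i-1}\le\frac{N_i}{c_1\epsilon}=\frac{W_i^2-W_{i-1}^2}{c_1\epsilon}\le0.02\,(W_i-W_{i-1}).$$
Also $D_{j_0}=0$, and $D_i\le D_{i-1}+\alpha_i(W_{i-1}+D_{i-1})$ by the triangle inequality. Induction on $i$ gives $D_i\le0.04W_i$, which proves (13).

**Step 2: The grid is coarse with constant probability.** Write $\alpha=\alpha_{t+1}$ and $B=B_t$. We may assume $\alpha>0$ and $\nu_t>0$. The stored weight, its gradient and the next unrounded value are
$$x=m+s_t+z_t\in\mathbb F,\qquad g=s_t+\mu z_t,\qquad y=y_{t+1}=x-\alpha g.$$
Let $H$ be the power of two in $(B/4,B/2]$, and let $\Delta=\epsilon H$. Define
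$$(Y,U)=\begin{cases}(\min\{x,y\},\ -\alpha g),&\alpha\le1,\\ (y,\ y),&\alpha>1.\end{cases}$$
If $x\ge H$, then $x\in\Delta\mathbb Z$. So in both cases (2) gives
$$V(y)\ge\tfrac\Delta2\operatorname{dist}(U,\Delta\mathbb Z)\qquad\text{whenever }Y\ge B/2.\tag{14}$$

Use (11) with the sign $+$ if $\alpha\le1$, and with the sign $-$ otherwise. Both $z_t$ and $(1-\alpha\mu)z_t$ have second moment at most $Z_*$, since $(1-\alpha\mu)^2Z_t\le Z_{t+1}$. So both are at most $1/8$ in absolute value, except with probability $128Z_*$. Since $m\ge1$,
$$\Pr(Y\ge7B/8)\ge\tfrac1{50}-128Z_*\ge\tfrac1{100}.\tag{15}$$

**Step 3: Recent noise spreads out the update.** Put
$$\sigma=\min\{\alpha\sqrt{\nu_t},\ \Delta/(8K)\},$$
and take the window of size $\nu=(\sigma/\alpha)^2$. Split $\xi_{j_0}$ into independent Gaussians $\xi'+\xi''$, where $\xi''$ has variance $N'_{j_0}$. Let $\mathcal G$ be generated by $r_0,\xi_0,\dots,\xi_{j_0-1},r_{j_0}$ and $\xi'$. Write $\tilde X=X-\mathbb E[X\mid\mathcal G]$.

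By (8), each of $\tilde x,\tilde g,\tilde y,\tilde U$ is a fixed linear combination of $\xi'',r_{j_0+1},\xi_{j_0+1},\dots,r_t,\xi_t$. By (13), $\tilde s_t$ and $\tilde z_t$ have $L^2$ norm at most $\sqrt\nu$. Hence
$$\|\tilde x\|_2\le2\sqrt\nu,\qquad\|\tilde y\|_2\le2\sqrt\nu+2\sigma,\qquad\|\tilde U\|_2\le4\sigma.\tag{16}$$

The Gaussian terms of $\tilde g$ have coefficients $\frac12(P_{j,t}(1)-\mu P_{j,t}(\mu))$. By (13), their sum has standard deviation at least $0.35\sqrt\nu$. Those of $\tilde x$ have coefficients $\frac12(P_{j,t}(1)-P_{j,t}(\mu))$, and their sum has standard deviation at most $0.04\sqrt\nu$. So the Gaussian part of $\tilde U$ has standard deviation at least $0.31\sigma$ in both cases. By (10),
$$\mathbb E\big[\,|b+\tilde U|\ \big|\ \mathcal G\big]\ge\sigma/5\qquad\text{for every $\mathcal G$-measurable }b.\tag{17}$$

**Step 4: Combining Steps 2 and 3.** Define $\hat Y$ like $Y$, with $x$ and $y$ replaced by their conditional means given $\mathcal G$. By (16),
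$$\|Y-\hat Y\|_2\le4\sqrt\nu+2\sigma\le\frac{5B}{16K}.$$
So the event $E_1=\{|Y-\hat Y|>B/8\}$ has probability at most $7/K^2$. By (15), the $\mathcal G$-measurable event $E_2=\{\hat Y\ge3B/4\}$ has probability at least $1/200$. On $E_2\setminus E_1$, inequality (14) applies.

Reduce $\mathbb E[U\mid\mathcal G]$ modulo $\Delta$ to a number $b_0\in[-\Delta/2,\Delta/2]$. Let $b$ be $b_0$ clipped to $[-K\sigma,K\sigma]$, and recall that $K\sigma\le\Delta/8$. If $|\tilde U|\le K\sigma$, then
$$\operatorname{dist}(U,\Delta\mathbb Z)\ge|b+\tilde U|.$$
Indeed, equality holds if $b=b_0$. If $b_0>K\sigma$, then $b_0+\tilde U$ lies between $b+\tilde U\in[0,\Delta/4]$ and $5\Delta/8$. The case $b_0<-K\sigma$ is symmetric.

It follows that, for every outcome,
$$\mathbf 1_{E_1^c}\operatorname{dist}(U,\Delta\mathbb Z)\ge|b+\tilde U|-\frac{2\tilde U^2}{K\sigma}-2K\sigma\,\mathbf 1_{E_1},$$
because the right side is nonpositive if $|\tilde U|>K\sigma$ or if $E_1$ occurs. Multiply by $\mathbf 1_{E_2}$ and take expectations. By (14), (16) and (17),
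$$N_{t+1}\ge\frac{\Delta\sigma}2\Big(\frac1{1000}-\frac{32}K-\frac{14}K\Big)\ge\frac{\Delta\sigma}{4000}.$$
Since $\Delta>\epsilon B/4$, this proves (12) and completes the induction.

**Step 5: Conclusion.** For (a), either all $N_j$ with $j\le t$ vanish, or the window of size $\nu_t$ contains all the nonzero ones. So (9) and (13) give $Z_t\le\nu_*<Z_*$.

For (b), the window of size $\nu_*$ gives $S_t\ge\nu_*/4\gtrsim\epsilon^2$. Thus $B_t\gtrsim\max\{1,\epsilon\alpha_{t+1}\}$. By (12),
$$N_{t+1}\gtrsim\epsilon^2B_t\min\{B_t,\alpha_{t+1}\}\gtrsim\ell(\alpha_{t+1}).\qquad∎$$

### A.6 Sum of the Learning Rates in a Stable Schedule

The next lemma is akin to Markov-type inequalities for polynomials with restricted zeros [Borwein and Erdélyi, 1995]. We prove the form we need from a classical expansion of the logarithm.

**Lemma 8.** *Let $P(\lambda)=\prod_t(1-\alpha_t\lambda)$ be a finite product with $\alpha_t\ge0$. Suppose $|P|\le\Gamma$ on $[1/\Lambda,1]$, where $\Lambda,\Gamma\ge1$. Then*
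$$\sum_{t:\,\alpha_t\le\Lambda}\alpha_t\le3\sqrt\Lambda\sum_t\min\{\alpha_t,1\}+\Lambda\log\Gamma.$$

*Proof.* The case $\Lambda=1$ is trivial, so let $\Lambda>1$. Write
$$x(\alpha)=\frac{2\alpha-\Lambda-1}{\Lambda-1}=\frac{\zeta+\zeta^{-1}}2,\qquad\zeta\in\mathbb C,\ |\zeta|\le1,$$
and put $\Psi(\alpha)=1-\log|\zeta|+\operatorname{Re}\zeta\ge0$. Since $2\zeta(x-\cos\theta)=(1-\zeta e^{i\theta})(1-\zeta e^{-i\theta})$,
$$\log|x-\cos\theta|=-\log|2\zeta|-2\sum_{j\ge1}\frac{\operatorname{Re}(\zeta^j)}j\cos j\theta\qquad\text{in }L^2[0,\pi].$$
Define $\lambda(\theta)\in[1/\Lambda,1]$ by $x(1/\lambda(\theta))=\cos\theta$. Then $|1-\alpha\lambda(\theta)|=|x(\alpha)-\cos\theta|/|x(0)-\cos\theta|$, and so
$$\int_0^\pi\log|1-\alpha\lambda(\theta)|\,\frac{1-\cos\theta}\pi\,d\theta=\Psi(\alpha)-\Psi(0).$$
The weight $(1-\cos\theta)/\pi$ is a probability density. Hence $\sum_t(\Psi(\alpha_t)-\Psi(0))\le\log\Gamma$.

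For $1\le\alpha\le\Lambda$ we have $|\zeta|=1$ and $\Psi(\alpha)=2(\alpha-1)/(\Lambda-1)$. For $\alpha\le1$ we have $\Psi(\alpha)=\tau+1-e^{-\tau}$, where $\tau=2\operatorname{arsinh}\sqrt{(1-\alpha)/(\Lambda-1)}$. This is a 4-Lipschitz function of the square root, so $\Psi(0)-\Psi(\alpha)\le4\alpha/\sqrt{\Lambda-1}$. Therefore, for all $\alpha\ge0$,
$$\Psi(\alpha)-\Psi(0)\ge\frac{2(\alpha-1)}{\Lambda-1}\mathbf 1\{1\le\alpha\le\Lambda\}-\frac{4\min\{\alpha,1\}}{\sqrt{\Lambda-1}}.$$
Sum over $t$, multiply by $(\Lambda-1)/2$, and use $\alpha=\min\{\alpha,1\}+(\alpha-1)_+$. ∎

### A.7 Proof of Theorem 1 and Corollary 2

The hypothesis on $\kappa$ implies $\mu\le1/4$ and $\Lambda\le\kappa$.

**Upper bound.** Put $c_2=(2C_1)^{-1/3}$.

First suppose $c_2\sqrt\Lambda\ge2$. Let $n$ be the largest power of two with $n\le c_2\sqrt\Lambda$. Then $n^2\le\min\{M,\kappa\}$ and $C_1\epsilon^2n^3\le1/2$. If $C_1\kappa\epsilon^2/n\le1/2$, Lemma 5 gives error $\lesssim\kappa\epsilon^2/\sqrt\Lambda$. Otherwise the bound $\mathcal R\le2$ suffices.

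Now suppose $c_2\sqrt\Lambda<2$, so that $\Lambda=O(1)$. If $\kappa\epsilon^2\le1$, use $\alpha_t=1$ for all $t$. Then $\sum_{j<t}\|P_{j,t}\|^2\le\kappa$, and Lemma 4 with $\phi_t=1$ gives error $\lesssim\kappa\epsilon^2$. Otherwise $\mathcal R\le2$ again suffices.

**Lower bound.** Consider a schedule with $0\le\alpha_t\le M$ and error $\rho$. We may assume $\rho<1/4$. We test it on three kinds of instance.

First take $d=1$, $A=\mu$, $w^*=1$ and $w_0=0$. Unbiasedness gives $P_{0,T}(\mu)^2\le\rho<1/4$. Let $t_0<T$ be the last time with $|P_{t_0,T}(\mu)|<1/2$. Then
$$\sum_{t>t_0}\alpha_t\ge\kappa/2,\qquad|P_{t,T}(\mu)|\ge1/2\quad\text{for }t_0<t\le T.\tag{18}$$
The first inequality holds because otherwise $P_{t_0,T}(\mu)\ge1-\mu\sum_{t>t_0}\alpha_t>1/2$.

Next take $d=1$, $A=\lambda\in[\mu,1]$, $w^*=1+\epsilon/2$ and $w_0=0$. Every element of $\mathbb F$ is at least $\epsilon/2$ from $w^*$. Conditioning on $w_{t_0}$ gives $P_{t_0,T}(\lambda)^2\epsilon^2/4\le\rho(w^*)^2$. Hence $\|P_{t_0,T}\|\le2/\epsilon$.

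Apply Lemma 8 to $P_{t_0,T}$. A step $\alpha_t>\Lambda$ can occur only if $\Lambda=\epsilon^{-4/3}$, and then $\alpha_t\le\alpha_t^2/\Lambda=\sqrt\Lambda\,\epsilon^2\alpha_t^2$. Therefore
$$\frac\kappa2\le\sum_{t>t_0}\alpha_t\le\frac{3\sqrt\Lambda}{\epsilon^2}\sum_{t>t_0}\ell(\alpha_t)+\Lambda\log\frac2\epsilon.$$
The last term is at most $\kappa/4$, so
$$\sum_{t>t_0}\ell(\alpha_t)\ge\frac{\kappa\epsilon^2}{12\sqrt\Lambda}.\tag{19}$$

Finally take the instance of Section A.4. For every realization of $w_0$ we have $\|w_0\|^2+\|w^*\|^2\le5d$. Averaging over $w_0$ and using Lemma 6 gives $Z_T\le5\rho$ for every $m$. We choose $m$ and a time $t^*$ so that Lemma 7 applies.

- If $\max_tZ_t\le Z_*$ at $m=1+\epsilon/2$, keep this $m$ and set $t^*=0$. Here $N_0=\epsilon^2/4\ge\nu_*$.
- Otherwise, Lemma 6 and the intermediate value theorem give an $m$ with $\max_tZ_t=Z_*$. Let $t^*$ attain this maximum. By Lemma 7(a), $\sum_{j\le t^*}N_j\ge\nu_*$.

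In both cases, Lemma 7(b) gives $N_t\gtrsim\ell(\alpha_t)$ for all $t>t^*$.

If $t^*>t_0$, we are in the second case, and (9) and (18) give $Z_T\ge P_{t^*,T}(\mu)^2Z_{t^*}\ge Z_*/4$. If $t^*\le t_0$, then (9), (18) and (19) give
$$Z_T\ge\frac18\sum_{t>t_0}N_t\gtrsim\frac{\kappa\epsilon^2}{\sqrt\Lambda}.$$
Thus $\rho\gtrsim\min\{1,\kappa\epsilon^2/\sqrt\Lambda\}$, which proves Theorem 1.

**Corollary 2.** For fixed $\delta$ and $M$ and large $\kappa$, the hypothesis of Theorem 1 holds for every $p$ from 1 up to the stated value plus any constant. Since $\delta<c$, the condition $\kappa\epsilon^2/\sqrt\Lambda\le\delta/c$ is necessary in this range, and $\kappa\epsilon^2/\sqrt\Lambda\le\delta/C$ is sufficient. Taking logarithms gives the result. ∎
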